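# Simplifying the Optimality Proof for the Fast Reciprocal General Root Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Reciprocal General Root algorithm approximates $x^{-a/b}$, for coprime positive integers $a$ and $b$, by forming a coarse estimate from a piecewise linear logarithm of $x$ and correcting it with a polynomial factor. Assuming exact arithmetic, Day determined the "magic constant" and the polynomial of any prescribed maximum degree which together minimise the peak relative error over all $x>0$. This paper gives a short, self-contained proof of his theorem for all such exponents and degrees, and of its extension to several refinement steps. The main observation is that the two thresholds in Day's formulae are, up to scaling, endpoints of horizontal chords of a single concave function. Such chords are nested, and this fact replaces all the numerical estimates of the original proof. The classification of critical points and the Chebyshev Alternation Theorem are also dispensed with.

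## 1 Introduction

When the bits of a positive normal floating point number are read as an integer, the result is, up to scale and bias, a piecewise linear approximation to its logarithm. A rough value of $x^{-a/b}$ can therefore be obtained by multiplying this integer by $a/b$, subtracting the product from a constant, and reading the difference as a floating point number again. A polynomial correction then improves the accuracy. The best known instance is the fast reciprocal square root routine in *Quake III: Arena*.

Day [2023] showed how to choose the constant and the polynomial optimally, in exact arithmetic, for every negative rational exponent and every degree. His answer is compact, and the constant has a closed form which does not depend on the degree. The proof, however, takes several pages of case analysis and three supporting appendices.

We show that the constant can be read off from the concavity of
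$$h(\theta)=\log_2(1+\theta)-\theta .$$
The least and greatest errors of the coarse estimate correspond to two points $\mu$ and $\nu$ of $[0,1]$, which move as the constant varies. The best constant is the one at which $\mu$ overtakes $\nu$. When $a,b\geqslant2$, which is the laborious case in the original proof, $\nu$ stays within a short horizontal chord of $h$ while $\mu$ jumps across a longer one, so the overtaking must happen at the jump.

Section 4 contains the proof, and Section 5 assembles the theorem. Like that theorem, our analysis concerns exact arithmetic and polynomials with unrestricted real coefficients. We do not revisit Day's experiments with monic polynomials or his tuning against rounding error.

## 2 Related Work

The piecewise linear logarithm and its error $h$ go back to Mitchell [1962], and Blinn [1997] described its use for approximating powers of floating point numbers. Logarithmic error, and closely related criteria, were used to choose starting values for square root iterations by King and Phillips [1969] and by Sterbenz and Fike [1969]. For the reciprocal square root, Lomont [2003] and Moroz et al. [2016] optimised the magic constant with the Newton step held fixed, and Walczyk et al. [2021] optimised it together with the coefficients of the step. Walczyk et al. [2025] treated the reciprocal using Chebyshev polynomials.

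The general theorem is due to Day [2023], and his is the only earlier proof known to us. We retain his notation and his plan: find the range of an auxiliary variable $z$, show that only the ratio of its endpoints matters, and minimise that ratio by examining the sign of a derivative. He also observed that $z$ is stationary where two mantissas agree, and he used the unimodality of $2^h$.

Each of the three steps is carried out differently here. For the first, Day enumerates three families of critical points, compares the families using a binomial expansion (his Appendix A), and orders each family by splitting it into two chains. We use two short concavity estimates. For the second, he combines the Chebyshev Alternation Theorem, a count of stationary points and the uniqueness of best approximations. We take an average over dilations. For the third, he proves upper and lower bounds for both thresholds (his Appendices B and C) and feeds them into two chains of numerical inequalities. We compare the lengths of two chords. The tools themselves, namely concavity, nested level sets and averaging, are of course standard.

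The greedy rule for several refinement steps in Section 7 is also Day's. A corresponding result for compositions of odd polynomials is given by Amsel et al. [2025].

## 3 The FRGR algorithm

Throughout, $a$ and $b$ are coprime positive integers, $n\geqslant0$ is an integer, and all arithmetic is exact. We put
$$\alpha=\min(a,b),\qquad \beta=\max(a,b),\qquad \gamma=a+b .$$

Each $x>0$ can be written uniquely as $2^{E_x}(1+m_x)$, with exponent $E_x\in\mathbb Z$ and mantissa $m_x\in[0,1)$. Its *pseudolog* is $L(x)=E_x+m_x$. The function $L$ is a continuous increasing bijection from $(0,\infty)$ to $\mathbb R$. Given a real constant $c$ and a real polynomial $p$ of degree at most $n$, the Fast Reciprocal General Root (FRGR) algorithm is as follows.

> **Algorithm 1.** FRGR approximation of $x^{-a/b}$
>
> 1. Find the $y>0$ for which $aL(x)+bL(y)=c$.
> 2. Set $z=x^ay^b$.
> 3. Return $y\,p(z)$.

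The magic constant of an implementation is an affine function of $c$. We write $c=s+t$, with $s\in\mathbb Z$ and $0\leqslant t<1$.

The relative error of the returned value is
$$1-x^{a/b}\,y\,p(z)=1-z^{1/b}p(z). \tag{1}$$
The *peak error* is the supremum of its magnitude over $x>0$. Our task is to minimise the peak error over $c$ and $p$ together.

## 4 Analysis

### 4.1 Level chords

The function $h(\theta)=\log_2(1+\theta)-\theta$ is strictly concave on $(-1,\infty)$, and $h(0)=h(1)=0$. For $d>0$, the difference
$$h(\theta+d)-h(\theta)=\log_2\Bigl(1+\frac d{1+\theta}\Bigr)-d$$
is strictly decreasing in $\theta$. Solving for its zero, we see that
$$h(\theta+d)-h(\theta)\ \text{ has the sign of }\ \ell(d)-\theta,\qquad\text{where }\ \ell(d)=\frac d{2^d-1}-1. \tag{2}$$

Thus $h$ takes the same value at the two ends of the interval $J_d=[\ell(d),\,\ell(d)+d]$, which we call the *level chord* of length $d$. By strict concavity, $h$ is greater than this value in the interior of $J_d$ and smaller outside $J_d$. Two distinct level chords therefore have different levels, and the higher lies in the interior of the lower. Hence
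$$d<d'\ \implies\ J_d\subset\operatorname{int}J_{d'} . \tag{3}$$

Day's two thresholds are
$$\phi=\frac1{2^{1/\gamma}-1}-\gamma+1,\qquad t_0=\frac{\alpha-1}{2^{1-1/\alpha}-1}-\alpha, \tag{4}$$
the second being needed only when $\alpha\geqslant2$. Comparison with (2) gives
$$J_{1/\gamma}=\Bigl[\frac{\phi-1}\gamma,\ \frac\phi\gamma\Bigr],\qquad J_{1-1/\alpha}=\Bigl[\frac{t_0}\alpha,\ \frac{\alpha-1+t_0}\alpha\Bigr]. \tag{5}$$
By (3), both chords lie in the interior of $J_1=[0,1]$, so $1<\phi<\gamma$ and $0<t_0<1$. We split $\phi$ into its integer and fractional parts,
$$\bar r=\lfloor\phi\rfloor\in\{1,\dots,\gamma-1\},\qquad t_1=\phi-\bar r\in[0,1). \tag{6}$$

### 4.2 Finding the range of $z$

Since $\log_2x=L(x)+h(m_x)$, and likewise for $y$, we have
$$\log_2z=c+F(m_x,m_y),\qquad\text{where }\ F(u,v)=a\,h(u)+b\,h(v).$$
A pair $(u,v)\in[0,1)^2$ occurs as $(m_x,m_y)$ exactly when $c-au-bv=aE+bE'$ for some integers $E,E'$. As $a$ and $b$ are coprime, this says that $au+bv\in t+\mathbb Z$. Changing a coordinate from $1$ to $0$ affects neither this condition nor $F$. The values of $\log_2z-c$ are therefore precisely the values of $F$ on
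$$S=\{(u,v)\in[0,1]^2:\ au+bv\in t+\mathbb Z\}.$$

Define
$$r_\alpha=\begin{cases}0&\text{if }t<t_0,\\ \alpha-1&\text{if }t\geqslant t_0,\end{cases}\qquad\quad r_\gamma=\begin{cases}\bar r&\text{if }t<t_1,\\ \bar r-1&\text{if }t\geqslant t_1,\end{cases} \tag{7}$$
with $r_\alpha=0$ for all $t$ when $\alpha=1$, and put
$$\mu=\frac{r_\alpha+t}\alpha,\qquad \nu=\frac{r_\gamma+t}\gamma .$$
The choice of $r_\gamma$ places $r_\gamma+t$ in $[\phi-1,\phi)$, so $\nu\in J_{1/\gamma}$ for every $t$. We claim that
$$\min_SF=\alpha\,h(\mu),\qquad \max_SF=\gamma\,h(\nu). \tag{8}$$

*The maximum.* Let $(u,v)\in S$. The weighted mean $\theta=(au+bv)/\gamma$ differs from $\nu$ by an integer multiple of $1/\gamma$. Since $\nu$ lies in the level chord of length $1/\gamma$, either $\theta=\nu$ or $\theta$ is outside the interior of that chord. In both cases $h(\theta)\leqslant h(\nu)$, and concavity gives
$$F(u,v)\leqslant\gamma\,h(\theta)\leqslant\gamma\,h(\nu).$$
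Equality holds at the point $(\nu,\nu)\in S$.

*The minimum.* The set $S$ is a finite union of segments (possibly single points) whose ends lie on the boundary of the square. Being concave, $F$ attains its minimum at one of these ends. There one coordinate is $0$ or $1$, so $F=k\,h(\theta)$, where $\theta$ is the other coordinate, $k\in\{a,b\}$ is its weight, and $k\theta\in t+\mathbb Z$. Replacing $\theta=1$ by $\theta=0$ if necessary, we have $t\leqslant k\theta\leqslant k-1+t$. Consequently
$$
\begin{aligned}
k\,h(\theta)&\geqslant\min\Bigl\{k\,h\Bigl(\frac tk\Bigr),\ k\,h\Bigl(1-\frac{1-t}k\Bigr)\Bigr\}\\
&\geqslant\min\Bigl\{\alpha\,h\Bigl(\frac t\alpha\Bigr),\ \alpha\,h\Bigl(1-\frac{1-t}\alpha\Bigr)\Bigr\}=\alpha\,h(\mu).
\end{aligned}
$$
The first inequality is concavity. The second uses $h(\lambda w)\geqslant\lambda h(w)$ and $h(1-\lambda w)\geqslant\lambda h(1-w)$, for $w\in[0,1]$ and $\lambda=\alpha/k\leqslant1$; these hold because $h$ is concave and vanishes at $0$ and $1$. In the final equality, the two arguments of $h$ coincide if $\alpha=1$. Otherwise they differ by $1-1/\alpha$, and (2) and (5) show that the first gives the smaller value exactly when $t<t_0$. The bound is attained at $(\mu,0)\in S$ if $a=\alpha$, and at $(0,\mu)\in S$ if $b=\alpha$. This proves (8).

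Since $z$ is a continuous function of $x$, its range is the whole interval between
$$z_{\min}=2^{s-r_\alpha}\Bigl(1+\frac{r_\alpha+t}\alpha\Bigr)^{\alpha}\qquad\text{and}\qquad z_{\max}=2^{s-r_\gamma}\Bigl(1+\frac{r_\gamma+t}\gamma\Bigr)^{\gamma}, \tag{9}$$
these being $2^{c+\alpha h(\mu)}$ and $2^{c+\gamma h(\nu)}$. The endpoints are distinct, because $F$ is strictly concave along the segment of $S$ through $(\nu,\nu)$, an interior point of the square.

### 4.3 Reducing the problem to a ratio

Call $e(z)=1-z^{1/b}p(z)$, with $\deg p\leqslant n$, an *error function*. Let $I\subset(0,\infty)$ be a compact interval of positive length. The least possible value of $\max_I|e|$ is attained, since it is the distance from the constant $1$ to a finite-dimensional subspace of $C(I)$. A polynomial $p$ attaining it is called a *minimax polynomial* on $I$; it is a best approximation to $z^{-1/b}$ in relative error.

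If $e(z)$ is an error function, then so is $e(\lambda z)$ for every $\lambda>0$. The least value therefore depends on $I$ only through the ratio $\rho=\max I/\min I$, and we denote it by $\epsilon_n(\rho)$. We show that
$$1<\rho'<\rho\ \implies\ \epsilon_n(\rho')<\epsilon_n(\rho). \tag{10}$$

Let $p$ be minimax on $[1,\rho]$, with error function $e$. A small positive constant polynomial shows that $\epsilon_n(\rho)<1$, so $p\neq0$. Then $(1-e(z))^b=z\,p(z)^b$ is a non-constant polynomial, and so $e$ takes each value only finitely often. In particular $\epsilon_n(\rho)>0$. Put $\Lambda=\rho/\rho'$ and form the average
$$\bar e(z)=\frac1{\Lambda-1}\int_1^\Lambda e(\lambda z)\,d\lambda .$$
Integrating term by term shows that $\bar e$ is again an error function. For each $z\in[1,\rho']$, the point $\lambda z$ stays in $[1,\rho]$, so $|e(\lambda z)|\leqslant\epsilon_n(\rho)$, with equality for only finitely many $\lambda$. Hence $|\bar e|<\epsilon_n(\rho)$ throughout the compact interval $[1,\rho']$, which proves (10).

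By (1), the least peak error available for a given $c$ is $\epsilon_n(z_{\max}/z_{\min})$. The optimal values of $c$ are therefore exactly those which minimise $z_{\max}/z_{\min}$.

### 4.4 Minimising the ratio

By (8), the logarithm of the ratio depends only on $t$:
$$D(t)=\log_2\frac{z_{\max}}{z_{\min}}=\gamma\,h(\nu)-\alpha\,h(\mu),\qquad 0\leqslant t<1 .$$
Each of $\mu$ and $\nu$ jumps at most once, and by (5) the jump is from one end of a level chord to the other. So $D$ is continuous. Away from the jumps,
$$D'(t)=h'(\nu)-h'(\mu),$$
which has the sign of $\mu-\nu$ because $h'$ is strictly decreasing. A point $t^*\in[0,1)$ is therefore the unique minimiser of $D$ provided that
$$\mu<\nu\ \text{ for }t<t^*,\qquad \mu>\nu\ \text{ for }t>t^*. \tag{11}$$

*The case $\alpha\geqslant2$.* Here $1/\gamma<1/2\leqslant1-1/\alpha$, so (3) gives
$$\nu\in J_{1/\gamma}\subset\operatorname{int}J_{1-1/\alpha}\qquad\text{for every }t .$$
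By (5) and (7), $\mu$ lies to the left of $J_{1-1/\alpha}$ when $t<t_0$ and to its right when $t>t_0$. Thus (11) holds with $t^*=t_0$.

*The case $\alpha=1$.* Here $\mu=t$ and $\gamma=\beta+1$, so $\mu-\nu$ has the sign of $t-r_\gamma/\beta$. Put $A=(\bar r-1)/\beta$ and $B=\bar r/\beta$, so that $r_\gamma/\beta$ equals $B$ for $t<t_1$ and $A$ for $t\geqslant t_1$. Let $t^*=\operatorname{clamp}(t_1,A,B)$, the point of $[A,B]$ nearest to $t_1$. By (6), both $A$ and $t_1$ lie in $[0,1)$, and hence so does $t^*$. If $t<t^*$, then $t<A$ or $t<\min(t_1,B)$, and either way $t<r_\gamma/\beta$. If $t>t^*$, then $t>B$ or $t>\max(t_1,A)$, and either way $t>r_\gamma/\beta$. Thus (11) holds again.

The unique minimiser of $D$ is therefore
$$t^*=\begin{cases}\operatorname{clamp}\Bigl(t_1,\dfrac{\bar r-1}\beta,\dfrac{\bar r}\beta\Bigr)&\text{if }\alpha=1,\\[2mm] t_0&\text{if }\alpha\geqslant2.\end{cases} \tag{12}$$

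## 5 Main result

Collecting the formulae, we recover the procedure given as Algorithm 3 in Day [2023].

> **Algorithm 2.** Optimal constants for FRGR, given $a,b,n$
>
> 1. Compute $\phi$, $\bar r$, $t_1$ and, if $\alpha\geqslant2$, $t_0$ from (4) and (6).
> 2. Compute $t^*$ from (12), choose any $s\in\mathbb Z$, and set $c=s+t^*$.
> 3. Compute $r_\alpha,r_\gamma$ from (7) and $z_{\min},z_{\max}$ from (9), with $t=t^*$.
> 4. Take for $p$ a minimax polynomial of degree at most $n$ on $[z_{\min},z_{\max}]$.

**Theorem** (Day). *Let $a,b$ be coprime positive integers, let $n\geqslant0$, and let Algorithm 1 be carried out in exact arithmetic.*

1. *For every real $c$, the range of $z$ over $x>0$ is the interval $[z_{\min},z_{\max}]$ given by (7) and (9).*
2. *Among all real constants $c$ and real polynomials $p$ of degree at most $n$, a pair $(c,p)$ minimises the peak relative error if and only if $c\in t^*+\mathbb Z$, with $t^*$ as in (12), and $p$ is a minimax polynomial on $[z_{\min},z_{\max}]$.*

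*In particular, Algorithm 2 produces optimal constants for every choice of $s$, and the optimal values of $c$ do not depend on $n$.*

*Proof.* Part 1 was proved in Section 4.2. By (1) and Section 4.3, the peak error of $(c,p)$ is at least $\epsilon_n(2^{D(t)})$, with equality exactly when $p$ is minimax on $[z_{\min},z_{\max}]$. By (10) and Section 4.4, this quantity is at least $\epsilon_n(2^{D(t^*)})$, with equality exactly when $t=t^*$. ∎

Although the proof does not need it, the polynomial in step 4 is unique. Haar's theorem [Cheney 1966, Chapter 3] states that best uniform approximations from an $(n+1)$-dimensional subspace of $C(I)$ are unique if each non-zero member has at most $n$ zeros in $I$. The functions $z^{1/b}p(z)$ form such a subspace.

## 6 Application to two exponents

For $x^{-1/2}$ we have $\alpha=1$, $\beta=2$ and $\gamma=3$. Then $\phi\approx1.847$, so $\bar r=1$, and clamping $t_1\approx0.847$ to $[0,\frac12]$ gives $t^*=\frac12$. With $s=-1$ we obtain
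$$c=-\tfrac12,\qquad z_{\min}=\tfrac34,\qquad z_{\max}=\tfrac{27}{32},$$
in agreement with Day. In this example $\mu$ overtakes $\nu$ continuously, the two meeting at $\frac12$.

For $x^{-2/3}$ we have $\alpha=2$ and $\gamma=5$, and the two chords are
$$J_{1/5}\approx[0.345,\,0.545],\qquad J_{1/2}\approx[0.207,\,0.707].$$
The point $\nu$ never leaves the first, and $\mu$ jumps across the second at $t^*=t_0=\sqrt2-1$.

## 7 Multiple iterations

The refinement can be repeated. Fix degree bounds $n_0,\dots,n_{N-1}$, put $y_0=y$, and define, still in exact arithmetic,
$$z_i=x^ay_i^b,\qquad y_{i+1}=y_i\,p_i(z_i),\qquad \deg p_i\leqslant n_i .$$

Day's greedy rule takes $c$ and $p_0$ from Algorithm 2 with $n=n_0$. Call the resulting peak error $\delta_1$. For $i\geqslant1$, the rule takes $p_i$ to be minimax on
$$I_i=\bigl[(1-\delta_i)^b,\ (1+\delta_i)^b\bigr],$$
and we write $\delta_{i+1}$ for its error there. By Section 4.3, every $\delta_i$ lies in $(0,1)$. If $y_i$ has peak error at most $\delta_i$, then $z_i\in I_i$, so $y_{i+1}$ has peak error at most $\delta_{i+1}$. The rule therefore achieves a peak error of at most $\delta_N$.

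To see that it is optimal, we show by induction that every choice of $c$ and of the polynomials gives $y_i$ a peak error of at least $\delta_i$. The case $i=1$ is the theorem. For the inductive step, let $w=x^{a/b}y_i$. This is a continuous function of $z_0$, so its range is a compact interval. If the range contains $0$, then $y_{i+1}$ vanishes somewhere, and its peak error is at least $1>\delta_{i+1}$.

Otherwise, choose a real $\kappa\neq0$ so that $\kappa w$ has range $[1-\delta,1+\delta]$ with $0\leqslant\delta<1$. Replacing $p_{i-1}$ by $\kappa p_{i-1}$ would give an $i$-step scheme with peak error $\delta$, so $\delta\geqslant\delta_i$ by the inductive hypothesis. Hence $\zeta=(\kappa w)^b$ takes every value in $I_i$. The relative error of $y_{i+1}$ is
$$1-w\,p_i(w^b)=1-\zeta^{1/b}\,\kappa^{-1}p_i(\kappa^{-b}\zeta).$$
This is an error function in $\zeta$ with degree bound $n_i$, so its magnitude is at least $\delta_{i+1}$ somewhere on $I_i$. The induction is complete, and the greedy rule is optimal for every prescribed sequence of degree bounds.
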